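# An Approximate Folk Theorem for Dense Time-Varying Network Games with a Discount Factor Independent of the Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-looking agents in repeated network games with smooth, strongly convex costs, including linear quadratic games. A dense network is resampled every day. Each of the $N$ agents observes only a public randomization device and her own local aggregate, possibly with Gaussian noise of order $N^{-1/2}$. For a fixed population, we prove that every action profile that improves on a static Nash equilibrium by a given margin for all agents is approximately the outcome of an $\epsilon_N$-Nash equilibrium. Here $\epsilon_N\to0$, and the required discount factor $\beta<1$ does not depend on $N$. When agents participate at random and can choose the zero action, the same profiles are sustained in approximate equilibrium once the horizon $1/(1-\beta)$ exceeds a large multiple of $\ln N$. This order is necessary for homogeneous networks with noisy observations and a common participation probability below one, whenever a large group of agents prefers the actions assigned to another large group.

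## I. INTRODUCTION

Online markets, energy systems and communication networks bring together many strategic agents whose connections change from day to day. Models of these systems usually take the agents to be myopic. One justification is that an individual in a large population is too small to be noticed. She moves the aggregate sensed by any other agent by order $1/N$, while the randomness of the network moves it by order $1/\sqrt N$. If nobody can notice her, nobody can retaliate, and she has no reason to look ahead.

Al Taha, Rokade and Parise [1], [2] introduced a tractable model of such systems, with random links and random participation. They showed that myopic gradient play converges to the Nash equilibrium of the expected game, and in [1] they proposed studying forward-looking agents with discounted costs. The argument above suggests that nothing should change when $N$ is large.

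We show that this argument fails. No agent can detect a deviation alone, but the population can, because the random network itself can be used to average everyone's observations.

### A. Main contributions

We assume that expected link weights are bounded below and that a public randomization device is available. Agents have no messages, transfers or information about individual actions. As in [1], the solution concept is $\epsilon$-Nash equilibrium.

1. **Fixed population (Theorem 1).** Every profile that all agents prefer to a static equilibrium by a fixed margin can be approximately sustained at a discount factor independent of $N$. The equilibrium error vanishes as $N\to\infty$ with the discount factor held fixed. Costs and expected links may differ across all agents.
2. **Dynamic population (Theorem 2).** Absences create noise that is common to all observers and cannot be averaged away. If the zero action is feasible, a horizon of order $\ln N$ nevertheless suffices.
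3. **Lower bound (Theorem 3).** Suppose the network and the participation probability $p<1$ are homogeneous, observations are noisy, and one large group prefers the actions assigned to another. Then a horizon of order $\ln N$ is necessary, whatever policies the agents use.

Link randomness and population fluctuation lead to the same type of result for gradient play in [1]. For forward-looking agents, they require different orders of patience.

### B. Related works

*Anti-folk theorems* give conditions under which equilibria of large dynamic games are nearly myopic [3]–[6]. Pai, Roth and Ullman [7] cover private monitoring when the joint law of all signals is insensitive to each player's action. Theorem 1 shows that insensitivity of each agent's own signal is not enough. For approximate equilibria with Gaussian noise, it also shows that their argument identifies the correct noise threshold. Sugaya and Wolitzky [8] relate cooperation to the per-capita channel capacity of monitoring. Their impossibility result assumes player-level noise. That noise is absent from our fixed population model, and an agent can switch it off in our dynamic population model. Their near converse requires an identification condition on the signals, of the kind supplied by random audits of individuals.

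*Folk theorems* with Nash threats go back to Friedman [9]. Those for private monitoring [10] and for networks [11] fix the population before choosing the discount factor. In large populations, non-myopic equilibria are known when a partner directly observes a defection [12], when the empirical distribution is observed exactly [13], and when individual trajectories are observed and costs are undiscounted [14]. To our knowledge, no earlier folk theorem combines private, noisy, aggregate observations with a discount factor independent of the population size.

Our proofs adapt several *existing ideas*. Dense random graphs are known to amplify a bounded initial advantage within a few rounds of majority dynamics [15], [16]. We need a linear version that preserves the value of a statistic on an arbitrary dense expected network. We use the compactness of the rows of a squared adjacency matrix [17] and a common coin to reach agreement [18]. Our incentives draw on Mirrlees' tail tests [19], binary continuation states [20], review phases [21] and quotas [22].

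### C. Paper organization

Section II describes the model. Sections III and IV treat fixed and dynamic populations. Section V compares them in an example, and Section VI concludes. All proofs are in the Appendix.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $[v]_H$ for the projection of $v$ onto the ball of radius $H$ about the origin. An $N\times N$ matrix acts on $v\in(\mathbb R^n)^N$ by $(Mv)_i=\sum_jM_{ij}v_j$. For $w\in\mathbb R^N$, we set $\langle w,v\rangle=\frac1N\sum_jw_jv_j$ and $\|w\|_N^2=\frac1N\sum_jw_j^2$.

## II. RECAP ON NETWORK GAMES

### A. One shot game

Agent $i\in\{1,\dots,N\}$ chooses an action $s_i\in\mathcal S_i\subseteq\mathbb R^n$. Her cost $J_i(s_i,z_i)$ depends on this action and on a local aggregate $z_i$.

**Assumption 1 (Costs).** Each $\mathcal S_i$ is convex and compact, contains a ball of radius $r>0$, and lies in $\{|s|\le s_{\max}\}$. Each $J_i$ is differentiable and $\mu$-strongly convex in $s_i$. It is $L$-Lipschitz in each argument on $\{|s_i|,|z_i|\le s_{\max}\}$.

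This covers the linear quadratic costs of [1],
$$J_i(s_i,z_i)=\tfrac12s_i^\top Q_is_i-s_i^\top(\theta_i+\alpha z_i),$$
when the parameters are bounded and $Q_i\succeq\mu\mathbb I_n$.

On day $k$, agent $j$ is present if $P_j^k=1$, and the local aggregate of agent $i$ is
$$z_i^k=\frac1N\sum_{j}A_{ij}^kP_j^ks_j^k .$$
If agent $i$ is present, she observes $y_i^k=z_i^k+\nu_i^k$.

**Assumption 2 (Network).** The variables $A_{ij}^k$, $P_i^k$ and $\nu_i^k$ are mutually independent, with laws that do not depend on $k$.

- (i) $A_{ii}^k=0$. For $i\ne j$, $A_{ij}^k\in[0,1]$ has mean $\bar A_{ij}\ge a>0$.
- (ii) $P_i^k\sim\mathrm{Ber}(p_i)$ with $p_i\ge p_{\min}>0$.
- (iii) $\nu_i^k$ is centered Gaussian with covariance $(\sigma^2/N)\mathbb I_n$, where $\sigma\ge0$.

The case $\sigma=0$ is the observation model of [1]. Allowing $\sigma>0$ ensures that our constructions do not rely on reading the digits of an exact aggregate. We call $n,r,s_{\max},\mu,L,a,p_{\min},\sigma$ the *primitives*.

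Let $M=\bar A/N$ and $\bar z_i(s)=\sum_jM_{ij}p_js_j$. The game over the expected network has costs $\bar J_i(s)=J_i(s_i,\bar z_i(s))$. By convexity and compactness it has a Nash equilibrium, and we fix one, denoted $\bar s$. Under the conditions of [1], it is unique and is the limit of gradient play.

**Definition 1 (Improving profile).** A profile $s^\star$ is *$\Delta$-improving* if $\bar J_i(s^\star)\le\bar J_i(\bar s)-\Delta$ for all $i$. We write $z_i^\star=\bar z_i(s^\star)$.

### B. Repeated game

Each day $k=0,1,\dots$ begins with a public uniform random number, independent of everything else. Agents then choose actions, after which participation, links and noise are drawn.

A policy $\pi_i$ selects $s_i^k$, possibly at random, from the public numbers and agent $i$'s own past actions, participation and observations. The model is common knowledge. Agent $i$ minimizes
$$\mathcal J_i(\pi)=(1-\beta)\,\mathbb E\sum_{k\ge0}\beta^kP_i^kJ_i(s_i^k,z_i^k).$$

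**Definition 2 (Sustainable profile).** A policy profile $\pi$ is an *$\epsilon$-Nash equilibrium* if $\mathcal J_i(\pi)\le\mathcal J_i(\pi_i',\pi_{-i})+\epsilon$ for all $i$ and $\pi_i'$. An action profile $s^\star$ is *$(\epsilon,\eta)$-sustainable* if some $\epsilon$-Nash equilibrium satisfies
$$(1-\beta)\sum_{k\ge0}\beta^k\,\mathbb E|s_i^k-s_i^\star|\le\eta\qquad\text{for all }i.$$

## III. GAMES OVER TIME-VARYING NETWORKS

We first consider a fixed population, in which $p_i=1$ for all $i$.

### A. Motivating example

**Example 1 (Pricing game).** Sellers of substitute products choose prices in $[0,20]$. Seller $i$ faces demand $\theta_i+\alpha z_i-s_i/2$, so her cost is $s_i^2/2-s_i(\theta_i+\alpha z_i)$. Half of the sellers have $\theta_i=5$ and half have $\theta_i=7$. Links are identically distributed with mean $\bar a$, and $\alpha\bar a=1/4$.

Up to $O(1/N)$, the static equilibrium prices are $7$ and $9$, with profits $24.5$ and $40.5$. Total profit is maximized at prices $11$ and $13$, with profits $27.5$ and $45.5$.

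If $\sigma>0$, one seller's price cut changes the law of any other seller's observation that day by $O(N^{-1/2})$ in total variation. We ask whether the higher prices can still be sustained as the market grows.

### B. Sustainable outcomes

Set $\delta_N=(\ln N)^{-1/3}$. If $\bar A$ is a stochastic block model with at most $N^{1/10}$ blocks, we may instead take $\delta_N=N^{-1/11}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $p_i=1$ for all $i$. For all $\Delta,\eta>0$, there are $\bar\beta<1$, $N_0$ and $C$, depending only on $\Delta$, $\eta$ and the primitives, with the following property. For every $N\ge N_0$ and $\beta\in[\bar\beta,1)$, every $\Delta$-improving profile is $(C\delta_N,\eta)$-sustainable.*

The error vanishes at fixed $\beta$. It is therefore eventually much smaller than the gain from undercutting on a single day.

The construction rests on the independence of different agents' observation errors. The average of these errors has size $1/N$, which is also the size of a single deviation. If each agent adds a multiple of today's surprise to tomorrow's action, then tomorrow's aggregates are averages of today's surprises.

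We show that three such days give everyone nearly the same estimate of one statistic. During those days all actions stay close to $\bar s$, so taking part is almost free. The statistic remains noisy and does not identify the deviator. We therefore use rare collective alarms, whose consequences are tailored to each agent's temptation. The proof also bounds the gain from deviating after an alarm on which the agents agree.

The next result follows the argument of [7]. It shows that the noise level in Theorem 1 cannot be raised in order of magnitude.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with $\sigma>0$. If $s^\star$ is $(\epsilon,\eta)$-sustainable, then for all $i$,*
$$p_i\Big(\bar J_i(s^\star)-\min_{s\in\mathcal S_i}J_i(s,z_i^\star)\Big)\le\epsilon+C\Big(\eta+\frac1{\sqrt N}+\frac1{(1-\beta)\sigma}\Big),$$
*where $C$ depends only on $L$ and $s_{\max}$.*

Thus, if $\sigma$ grows with $N$ at any rate, only approximate static equilibria survive at a fixed discount factor. The noise created by resampling a dense network lies at the critical scale.

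## IV. GAMES OVER DYNAMIC POPULATION

Now let agents be absent at random. Absences move the population average by order $N^{-1/2}$, and this shock is shared by all observers. If everyone played a constant action, a test based on the time average of the aggregates would need order $N$ days to detect one deviator.

Agents can do much better by cancelling their own noise. Each plays her target action on a prescribed number of days in a block, and plays zero afterwards.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $0\in\mathcal S_i$ for all $i$. For all $\Delta,\epsilon,\eta>0$, there are $c>0$ and $N_0$, depending only on these numbers and the primitives, with the following property. If $N\ge N_0$ and*
$$(1-\beta)\ln N\le c,$$
*then every $\Delta$-improving profile is $(\epsilon,\eta)$-sustainable.*

In general the logarithm cannot be removed. In a window whose length is a small multiple of $\ln N$, many agents are absent on every day after a given one. They cannot reveal what they did on that day, and a deviator can hide among them.

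**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $\sigma>0$, a common action set, identically distributed links and $p_i=p\in(0,1)$. Let $\mathcal N_1,\mathcal N_2$ be disjoint sets of at least $c_0N$ agents each, with $c_0>0$, such that*
$$J_i(s_j^\star,z_i^\star)\le J_i(s_i^\star,z_i^\star)-\Gamma\qquad\text{for all }i\in\mathcal N_1,\ j\in\mathcal N_2.$$
*There are $c,C>0$, depending only on $p$, $c_0$ and the primitives, such that if $s^\star$ is $(\epsilon,\eta)$-sustainable, then*
$$p\,\Gamma\le\epsilon+C\big(\eta+e^{-c(1-\beta)\ln N}+N^{-c}\big).$$

No symmetry, memory or continuity restriction is placed on the equilibrium policies.

## V. WORKED EXAMPLE

Return to Example 1 with participation probability $p$, and choose $\alpha\bar ap=1/4$ so that the expected game is unchanged. For large $N$, the prices $(11,13)$ are $2$-improving. A seller with $\theta_i=7$ would earn $49.5$ instead of $45.5$ by copying the lower price, so Theorem 3 applies with $\Gamma=3$ when $p<1$ and $\sigma>0$.

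For small fixed $\epsilon$ and $\eta$, the horizon needed to sustain these prices is as follows.

| Population | Observation noise | Required horizon $1/(1-\beta)$ |
|---|---|---|
| $p=1$ | fixed $\sigma\ge0$ | bounded in $N$ (Theorem 1) |
| $p=1$ | $\sigma\to\infty$ | unbounded (Proposition 1) |
| fixed $p<1$ | fixed $\sigma>0$ | $\Theta(\ln N)$ (Theorems 2 and 3) |

## VI. CONCLUSIONS

In dense time-varying networks, a large population and noisy local information do not force approximate equilibria to be myopic. Bounded patience suffices for a fixed population. Logarithmic patience suffices under random participation when the zero action is feasible, and it can be necessary.

Our constructions use public randomization and static Nash threats, and their equilibrium error is positive at every finite $N$. We do not know whether Theorem 1 holds for exact equilibria.

## REFERENCES

[1] F. Al Taha, K. Rokade, F. Parise, "Gradient dynamics in linear quadratic network games with time-varying connectivity and population fluctuation," arXiv:2309.07871.

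[2] F. Al Taha, K. Rokade, F. Parise, "Learning in time-varying monotone network games with dynamic populations," arXiv:2408.06253.

[3] E. Green, "Noncooperative price taking in large dynamic markets," *J. Econ. Theory*, 1980.

[4] H. Sabourian, "Anonymous repeated games with a large number of players and random outcomes," *J. Econ. Theory*, 1990.

[5] D. Levine, W. Pesendorfer, "When are agents negligible?" *Amer. Econ. Rev.*, 1995.

[6] N. Al-Najjar, R. Smorodinsky, "Large nonanonymous repeated games," *Games Econ. Behav.*, 2001.

[7] M. Pai, A. Roth, J. Ullman, "An anti-folk theorem for large repeated games with imperfect monitoring," arXiv:1402.2801.

[8] T. Sugaya, A. Wolitzky, "Repeated games with many players," working paper, 2026.

[9] J. Friedman, "A non-cooperative equilibrium for supergames," *Rev. Econ. Stud.*, 1971.

[10] T. Sugaya, "Folk theorem in repeated games with private monitoring," *Rev. Econ. Stud.*, 2022.

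[11] A. Benso, "A folk theorem for indefinitely repeated network games," arXiv:2507.10148.

[12] G. Ellison, "Cooperation in the prisoner's dilemma with anonymous random matching," *Rev. Econ. Stud.*, 1994.

[13] J. Doncel, N. Gast, B. Gaujal, "Discrete mean field games: Existence of equilibria and convergence," arXiv:1909.01209.

[14] P. Cardaliaguet, C. Rainer, "An example of multiple mean field limits in ergodic differential games," arXiv:1907.09785.

[15] L. Tran, V. Vu, "Reaching a consensus on random networks: The power of few," arXiv:1911.10279.

[16] A. Sah, M. Sawhney, "Majority dynamics: The power of one," arXiv:2105.13301.

[17] L. Lovász, B. Szegedy, "Szemerédi's lemma for the analyst," *Geom. Funct. Anal.*, 2007.

[18] M. Rabin, "Randomized Byzantine generals," *FOCS*, 1983.

[19] J. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Rev. Econ. Stud.*, 1999.

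[20] J. Hörner, W. Olszewski, "The folk theorem for games with private almost-perfect monitoring," *Econometrica*, 2006.

[21] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, 1985.

[22] M. Jackson, H. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, 2007.

## VII. APPENDIX

### A. Preliminaries

Constants $C$ may change from line to line. They never depend on $N$, $\beta$ or a deviating policy. They may depend on $\Delta$ and $\eta$ only in the constructions for Theorems 1 and 2. We take $N$ large where needed. Adding a constant to $J_i$ does not affect incentives, so we assume $|J_i|\le C$ on the relevant domain.

A random vector $Y$ has *scale* $\varsigma$ if $\mathbb Ee^{x\cdot Y}\le e^{\varsigma^2|x|^2/2}$ for all $x$. The expected maximum norm of $m$ such vectors is at most $C\varsigma\sqrt{\ln 2m}$.

We use two elementary estimates. First, for any fixed profile $s$ and any policies,
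$$\mathbb E|z_i^k-\bar z_i(s)|\le\frac C{\sqrt N}+\frac1N\sum_{j\ne i}\mathbb E\big[P_j^k|s_j^k-s_j|\big].\tag{1}$$
This follows by replacing each $s_j^k$ with $s_j$ and computing a variance. Second, suppose $\sigma>0$ and fix a day's links and participation. If a change of actions moves every aggregate by at most $D/N$, Pinsker's inequality shows that the joint law of the observations moves by
$$\mathrm{TV}\le D/(2\sigma).\tag{2}$$

In Theorems 1 and 2, we may assume that $\mathcal S_i$ contains the ball of radius $b$ about $s_i^\star$, where $b>0$ depends only on $\Delta$, $\eta$ and the primitives. To arrange this, move $s_i^\star$ a fraction $b/r$ of the way to the center of a ball of radius $r$ in $\mathcal S_i$. Actions and costs change by $O(b)$, which is absorbed by halving $\Delta$ and $\eta$. We may then decrease $b$ further.

Define
$$f_i(s)=\bar J_i(\bar s)-J_i(s,z_i^\star).$$
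This function is $\mu$-strongly concave, with $f_i(s_i^\star)\ge\Delta$ and $|\nabla f_i|\le L$ on $\mathcal S_i$. The *surplus* of agent $i$ on day $k$ is $P_i^k(\bar J_i(\bar s)-J_i(s_i^k,z_i^k))$. Minimizing cost is equivalent to maximizing surplus.

### B. Computing a common statistic

Let $B_l$ be the $l$th row of $\bar AM$, so that $(M^2u)_l=\langle B_l,u\rangle$.

**Lemma 1.** *There are a set $\mathcal C$ of at least $N^{9/10}$ agents and a vector $w\in[a^2/2,1]^N$ such that $\|B_l-w\|_N\le4\delta_N$ for all $l\in\mathcal C$.*

*Proof.* The entries of $\bar AM$ lie in $[a^2/2,1]$. Each $B_l$ is the image under $M^\top$ of a row of $\bar A$, whose $\|\cdot\|_N$-norm is at most one. The Frobenius norm of $M$ is at most one, so at most $\delta_N^{-2}$ singular values exceed $\delta_N$.

Hence all $B_l$ lie within $\delta_N$ of the unit ball of one subspace of dimension at most $\delta_N^{-2}$. For $\delta_N=(\ln N)^{-1/3}$, this ball is covered by $(3/\delta_N)^{\delta_N^{-2}}\le N^{1/10}$ balls of radius $\delta_N$. Thus some $N^{9/10}$ rows lie within $2\delta_N$ of a common point. Take $w$ to be one of them.

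In a block model, take the largest block. Its rows of $\bar A$ differ pairwise in at most two entries, so its rows $B_l$ are within $\sqrt{2/N}$ of each other. ∎

Fix $\mathcal C$ and $w$, and put
$$\gamma_i=\frac1N\sum_jw_j\bar A_{ji}\in[a^3/4,1].$$

For $t\in(0,1]$, let $\tilde s=(1-t)\bar s+ts^\star$. To *send* values $(v_j)$ with range $H$, agent $j$ plays
$$s_j=\tilde s_j+\frac g{p_j}[v_j]_H,\qquad g=\frac{tb\,p_{\min}}H .$$
This is feasible because $\mathcal S_j$ contains the ball of radius $tb$ about $\tilde s_j$. The *reading* of agent $l$ is $R_l=(y_l-\bar z_l(\tilde s))/g$. It is defined for everyone, but only present agents see it.

Suppose each agent $j$ holds a random vector $u_j$. The *relay* has three steps. In this subsection, superscripts in parentheses refer to steps.

1. Send $u$ with range $h\sqrt N$.
2. Send $v_l=P_l^{(1)}R_l^{(1)}/p_l$ with range $N^{3/10}$.
3. Send $\mathbf 1_{\{l\in\mathcal C\}}P_l^{(2)}R_l^{(2)}/p_l$ with range $N^{1/10}$. Agent $j$ divides the first reading she sees in this step by $\sum_{l\in\mathcal C}M_{jl}$ and calls the result $\hat X_j$. If she sees none, she sets $\hat X_j=0$.

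We use two modes.

- In the *fixed mode*, all $p_j=1$, $t=N^{-1/10}$, $h=\ln N$, and each step takes one day.
- In the *dynamic mode*, $t=1$, $0<h\le1$, and step 3 is repeated for $\lceil2\ln N/p_{\min}\rceil$ days.

**Lemma 2.** *Suppose that $u$ is determined before the relay and that*

- *(i) $\mathbb P(\max_j|u_j|>h\sqrt N)\le C/N$;*
- *(ii) $\mathbb E|\langle w',u\rangle|^2\le C\|w'\|_N^2$ for every $w'\in\mathbb R^N$.*

*Let $X=\langle w,u\rangle$. Even if one agent acts arbitrarily during the relay,*
$$\mathbb E\min\{1,\max_j|\hat X_j-X|\}\le C\delta',$$
*where $\delta'=\delta_N$ in the fixed mode and $\delta'=\delta_N+h$ in the dynamic mode.*

*Proof.* On any relay day, with $s$ the prescribed actions,
$$R_l=(M[v]_H)_l+g^{-1}(\xi_l+\chi_l+\iota_l),\tag{3}$$
where
$$\xi_l=\frac1N\sum_j(A_{lj}-\bar A_{lj})P_js_j+\nu_l,\qquad \chi_l=\sum_jM_{lj}(P_j-p_j)s_j,$$
and $\iota_l$ is the deviator's effect, with $|\iota_l|\le2s_{\max}/N$.

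Given the past and the day's participation, the $\xi_l$ are independent, centered and of scale $C/\sqrt N$. Given the past, each $\chi_l$ has scale $C/\sqrt N$. In the fixed mode, $\chi_l=0$.

By (i), we may restrict all expectations below to the event that step 1 truncates nothing.

*Step 1.* By (ii) and (3), the values sent in step 2 satisfy
$$\mathbb E|v_j|^2\le C(1+h^2/t^2)\le CN^{1/5}\ln^2N.$$
Since $|v-[v]_H|\le|v|^2/H$, truncating these values changes each $(Mv)_l$ by at most $CN^{-1/10}\ln^2N$ in expectation. Moreover,
$$v_j-(Mu)_j=\Big(\frac{P_j^{(1)}}{p_j}-1\Big)(Mu)_j+\frac{P_j^{(1)}}{p_j\,g}(\xi_j+\chi_j+\iota_j).$$
Apply $M$ to this identity and bound each term in expected norm.

- The first term contributes $CN^{-1/2}$, by conditional independence and (ii).
- The $\xi$ term contributes $Ch/(t\sqrt N)$, by conditional independence.
- The $\iota$ term contributes $Ch/(t\sqrt N)$.
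- The $\chi$ term vanishes in the fixed mode and contributes $Ch$ in the dynamic mode.

*Step 2.* The new noise in (3) has expected norm at most $CN^{3/10}/(t\sqrt N)\le CN^{-1/10}$. Thus $\mathbb E|R_l^{(2)}-\langle B_l,u\rangle|\le C\delta'$. Lemma 1 and (ii) give
$$\mathbb E|R_l^{(2)}-X|\le C\delta'\qquad(l\in\mathcal C).\tag{4}$$

*Step 3.* Except with probability $CN^{-1/5}$, every agent sees a reading and $|X|\le p_{\min}N^{1/10}$. The weights $W_{jl}=M_{jl}/\sum_{l'\in\mathcal C}M_{jl'}$, for $l\in\mathcal C$, sum to one and are at most $C/|\mathcal C|$. Projection is nonexpansive, so on this event
$$|\hat X_j-X|\le\frac C{|\mathcal C|}\sum_{l\in\mathcal C}|R_l^{(2)}-X|+|X|\,\Big|\sum_{l\in\mathcal C}W_{jl}\Big(\frac{P_l^{(2)}}{p_l}-1\Big)\Big|+CN^{3/10}|\xi_j+\chi_j+\iota_j|.$$
The first term does not depend on $j$ and is controlled by (4). The expected maximum of the second is at most $C\sqrt{\ln N/|\mathcal C|}$, since $X$ is independent of $P^{(2)}$. The expected maximum of the third, over all agents and repetitions, is at most $CN^{-1/5}\sqrt{\ln N}$. ∎

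### C. Proof of Theorem 1

We first construct a bounded test with any prescribed positive mean and slope.

**Lemma 3.** *For all $K,\omega,\varsigma>0$ there is $\Lambda$, depending only on these numbers and $s_{\max}$, with the following property. For every centered real $Y$ of scale $\varsigma$, there is a $\Lambda$-Lipschitz function $\varphi:\mathbb R\to[0,\Lambda]$ such that $\Phi(x)=\mathbb E\varphi(Y+x)$ is convex on $[-2s_{\max},2s_{\max}]$, with $\Phi(0)=\omega$ and $\Phi'(0)=K$.*

*Proof.* Put
$$\kappa=2K/\omega,\qquad R_0=8e^{2\kappa s_{\max}+2\kappa^2\varsigma^2},\qquad\psi(x)=\frac{e^{\kappa x}}{1+e^{\kappa x}/R_0}.$$
With $y=e^{\kappa x}/R_0$, the ratios $\psi^{(m)}(x)/(\kappa^me^{\kappa x})$ for $m=0,1,2$ are
$$\frac1{1+y},\qquad\frac1{(1+y)^2},\qquad\frac{1-y}{(1+y)^3}.$$
All three lie in $[1-4y,1]$. Since $\mathbb Ee^{\kappa Y}\ge1$ and $\mathbb Ee^{2\kappa Y}\le e^{2\kappa^2\varsigma^2}$, for $|x|\le2s_{\max}$ we obtain
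$$\tfrac12\mathbb Ee^{\kappa(Y+x)}\le\kappa^{-m}\,\mathbb E\psi^{(m)}(Y+x)\le\mathbb Ee^{\kappa(Y+x)}.$$
Hence $c=K/\mathbb E\psi'(Y)$ satisfies $0<c\le\omega$ and $c\,\mathbb E\psi(Y)\le\omega$. The function $\varphi=c\psi+\omega-c\,\mathbb E\psi(Y)$ has the required properties, because $0\le\psi\le R_0$ and $0\le\psi'\le\kappa R_0$. ∎

**Parameters.** Take $b\le\min\{\eta/4,\Delta/(3L)\}$. Choose $\lambda,\Omega\in(0,1)$ with $2s_{\max}(3\lambda+\Omega)\le\eta/4$. Set
$$\omega=\frac\Omega{2n},\qquad K=\frac{32L}{a^3\mu b^2},\qquad\varsigma^2=s_{\max}^2+\sigma^2,$$
and let $\Lambda$ be given by Lemma 3. Define $\rho=1-(1-\lambda)\beta-\lambda\beta^4$, so that
$$1-\beta\le\rho\le(1+3\lambda)(1-\beta).$$
Choose $\bar\beta\in[1/2,1)$ such that $2n\rho\Lambda\le\lambda\beta^4$ for all $\beta\in[\bar\beta,1)$. None of these choices involves $N$.

Let $F_i(0)=f_i(s_i^\star)$, and let $F_i(1)$ be the average of $f_i(s_i^\star\pm be_1)$. Then $\mu b^2/2\le F_i(0)-F_i(1)\le Lb$. Define $V_i(0)$, $V_i(1)$ and their average $\bar V_i$ by the linear system
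$$V_i(q)=F_i(q)-\Omega\big(V_i(q)-\bar V_i/2\big),\qquad q\in\{0,1\}.\tag{5}$$
Solving it gives
$$D_i:=V_i(0)-V_i(1)=\frac{F_i(0)-F_i(1)}{1+\Omega}\in\Big[\frac{\mu b^2}4,\frac\Delta3\Big],\qquad \bar V_i=\frac{F_i(0)+F_i(1)}{2+\Omega}\ge\frac\Delta2 .$$
In particular, $V_i(1)-V_i(0)/2=\bar V_i/2-3D_i/4\ge0$.

**Policies.** Each agent keeps a copy of a state. The state is either a vector $q\in\{0,1\}^N$, initially zero, or an absorbing state in which $\bar s$ is played. From state $q$, a *cycle* proceeds as follows. All random draws are public and are revealed only when they are used.

1. *Working day.* Independent fair signs $\zeta_j$ are drawn. Agent $j$ plays $\hat s_j=s_j^\star+q_j\zeta_jbe_1$ and records $u_j=N(y_j-\bar z_j(\hat s))$.
2. *Audit.* With probability $1-\lambda$, the cycle ends with the state unchanged. Otherwise the agents relay $u$ in the fixed mode, which takes three days.
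3. *Alarm.* After the relay, a uniform direction $e\in\{\pm e_1,\dots,\pm e_n\}$ and a uniform $U\in[0,1]$ are drawn. Agent $j$ declares an alarm if
$$U<\frac{2n\rho}{\lambda\beta^4}\,\varphi_e(e\cdot\hat X_j).\tag{6}$$
4. *Transition.* Without an alarm, the state is unchanged. After an alarm, it becomes absorbing with probability $1/2$. Otherwise each coordinate $q_i$ is redrawn and equals one with probability
$$\frac12+\frac{e\cdot\nabla f_i(\hat s_i)}{K\gamma_iD_i}.$$
This lies in $[0,1]$ by the choice of $K$.

To define $\varphi_e$, let
$$X^0=\frac1N\sum_{j,l}w_j(A_{jl}-\bar A_{jl})\hat s_l+\sum_jw_j\nu_j$$
be the value of $\langle w,u\rangle$ when everyone complies. Given $\hat s$, its law is known, and Hoeffding's lemma shows that it has scale $\varsigma$. Let $\varphi_e$ and $\Phi_e$ be given by Lemma 3 for $Y=e\cdot X^0$.

**Agreement.** Consider a cycle that starts in a common state $q$. Condition on the signs, and let agent $i$ play $\hat s_i+d$ on the working day and anything afterwards.

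The $u_j$ are independent. Their means are $\bar A_{ji}d$, and their centered parts have scale $C\sqrt N$. Both hypotheses of Lemma 2 follow. Also,
$$X=X^0+\frac1N\sum_jw_jA_{ji}\,d,$$
so $\mathbb E|X-X^0-\gamma_id|\le C/\sqrt N$.

The *ideal* decision is (6) with $X^0+\gamma_id$ in place of $\hat X_j$. The cycle *fails* if the rule (6) gives any agent a different decision. Since $U$ is uniform and $\varphi_e$ is bounded and Lipschitz, Lemma 2 gives
$$\mathbb P(\text{failure})\le C(1-\beta)\delta_N.\tag{7}$$

**Incentives in an ideal cycle.** Assign agent $i$ the unnormalized continuation surplus $V_i(q_i)/\rho$ in state $q$, and zero in the absorbing state. An alarm in direction $e$ lowers this value in expectation by $\ell_e/\rho$, where
$$\ell_e=V_i(q_i)-\frac{\bar V_i}2+\frac{e\cdot\nabla f_i(\hat s_i)}{2K\gamma_i}\ \ge\ V_i(1)-\frac{V_i(0)}2\ \ge\ 0.$$
For now, count surplus $f_i(\hat s_i+d)$ on the working day and zero on relay days, and use ideal decisions. The value of the cycle and its continuation is then
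$$G(d)=f_i(\hat s_i+d)-\sum_e\ell_e\,\Phi_e(\gamma_i\,e\cdot d)+\frac{1-\rho}\rho V_i(q_i).$$
This is concave on $\mathcal S_i-\hat s_i$. Since $\sum_ee=0$ and $\sum_eee^\top=2\mathbb I_n$,
$$\nabla G(0)=\nabla f_i(\hat s_i)-K\gamma_i\sum_e\ell_e\,e=0.$$
Thus $d=0$ is a global maximizer. Moreover, $\sum_e\ell_e\Phi_e(0)=\Omega(V_i(q_i)-\bar V_i/2)$. By (5), the average of $G(0)$ over the signs is exactly $V_i(q_i)/\rho$.

**Errors.** The actual cycle differs from the ideal one in three ways.

- On the working day, $z_i-z_i^\star$ is an average of independent, bounded, centered terms that do not depend on $i$'s action. The resulting error is $O(N^{-1/2})$.
- On relay days and in the absorbing state, all prescribed actions are within $CN^{-1/10}$ of $\bar s$. By (1) and the equilibrium property of $\bar s$, the expected daily surplus is at most $CN^{-1/10}$ for any action. It is at least $-CN^{-1/10}$ for the prescribed action.
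- After a failure, the continuation surplus is at most $C/(1-\beta)$ in absolute value. By (7), the resulting error is $O(\delta_N)$.

Let $E^+$ be the supremum, over common states and policies of $i$, of her total discounted surplus minus the assigned value. Let $E^-$ be the largest shortfall below the assigned value when she complies. Both are finite. Treating a day in the absorbing state as a cycle, we have shown
$$E^\pm\le C\delta_N+\beta\max\{E^\pm,0\}.$$
Therefore $E^\pm\le C\delta_N/(1-\beta)$. After normalization, no deviation gains more than $C\delta_N$.

**Outcome.** Under compliance, the discounted probability of reaching the next cycle without absorption or failure is at least $1-\rho(1+\Omega/2+C\delta_N)$. The discounted share of working days before either event is therefore at least
$$\frac{1-\beta}{\rho(1+\Omega/2+C\delta_N)}\ge1-3\lambda-\Omega-C\delta_N.$$
On those days, $|s_i^k-s_i^\star|\le b$. The discounted distance from the target is thus at most $b+2s_{\max}(3\lambda+\Omega+C\delta_N)$, which is below $\eta$ for large $N$. ∎

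### D. Proof of Proposition 1

Let $\pi$ sustain $s^\star$. By (1),
$$\mathcal J_i(\pi)\ge p_i\bar J_i(s^\star)-C(\eta+N^{-1/2}).\tag{8}$$
Let $i$ instead always play a best response to $z_i^\star$. Couple the two plays using the same links, participation and randomization devices.

While the other agents' histories agree, their aggregates differ by at most $2s_{\max}/N$. By (2), their next observations can be coupled to agree except with probability $s_{\max}/\sigma$. Their actions on day $k$ therefore differ with probability at most $ks_{\max}/\sigma$.

Apply (1) again and use $(1-\beta)\sum_kk\beta^k\le1/(1-\beta)$. The deviation costs at most
$$p_i\min_sJ_i(s,z_i^\star)+C\Big(\eta+N^{-1/2}+\frac1{(1-\beta)\sigma}\Big).$$
Comparing with (8) proves the claim. ∎

### E. Proof of Theorem 2

Let $\vartheta\in(0,p_{\min})$ be small. Constants $C$ in this proof do not depend on $\vartheta$. Assume $(1-\beta)\ln N\le\vartheta^3$, and take $N$ large enough that $\delta_N\le\vartheta$. Put
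$$T=\lceil\vartheta/(1-\beta)\rceil,\qquad\rho=(1-\beta)T\in[\vartheta,2\vartheta],\qquad K=\frac{8L}{a^3p_{\min}\Delta}.$$
Then $\vartheta^2T\ge\ln N$.

**Policies.** A block begins with $T$ working days. Agent $j$ plays $s_j^\star$ until she has been present on $\lfloor(p_j-\vartheta)T\rfloor$ of them, and plays $0$ on the remaining ones. By Hoeffding's inequality, she meets this quota except with probability $e^{-2\vartheta^2T}\le N^{-2}$.

Write $x_j^k=P_j^ks_j^k$, let $\bar x_j^k$ be its mean under compliance, and put $\tilde P_j^k=P_j^k/p_j$. Summing over the working days, agent $j$ computes
$$u_j=\frac NT\sum_k\tilde P_j^k\big(y_j^k-(M\bar x^k)_j\big).$$
The agents relay $u$ in the dynamic mode with $h=C_1\vartheta$, for a constant $C_1$ fixed below. This takes at most $C\vartheta^2T$ days.

A public uniform $U$ is then drawn. Agent $j$ switches to $\bar s_j$ forever if
$$U<K\rho\min\{|\hat X_j|,2s_{\max}\},$$
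and otherwise starts a new block. We take $\vartheta$ small enough that $h\le1$ and $2K\rho s_{\max}\le1$.

**The statistic.** Let agent $i$ use any policy. Put $\tilde x=x-\bar x$ and $d=\frac1T\sum_k\tilde x_i^k$. Then $u=u'+u''+u'''$, where
$$u_j'=\frac1T\sum_k\tilde P_j^k\Big(\sum_l(A_{jl}^k-\bar A_{jl})x_l^k+N\nu_j^k\Big),$$
$$u_j''=\frac1T\sum_{l\ne i}\bar A_{jl}\sum_k\tilde P_j^k\tilde x_l^k,\qquad u_j'''=\frac{\bar A_{ji}}T\sum_k\tilde P_j^k\tilde x_i^k.$$

The summands of $u'$ are martingale differences in $k$. Given the past, the actions and the participation, they are centered and independent across $j$. Hence $u_j'$ has scale $C\sqrt{N/T}$, and $\mathbb E|\langle w',u'\rangle|^2\le C\|w'\|_N^2/T$.

Given $j$'s participation, $u_j''$ is a centered function of the other participation variables. Flipping one $P_l^k$, with $l\ne i$, changes $x_l$ on at most two days, and so changes $u_j''$ by at most $C/T$. By the bounded differences inequality, $u_j''$ also has scale $C\sqrt{N/T}$.

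To bound $\langle w',u''\rangle$, split $\tilde P_j^k=1+(\tilde P_j^k-1)$.

- The first part is a combination of the independent centered vectors $\frac1T\sum_k\tilde x_l^k$, with coefficients at most $\|w'\|_N$. By the quota, each vector has second moment at most $CN^{-2}$.
- The second part is $\frac1{NT}\sum_{j}\sum_{l\ne i,j}w_j'\bar A_{jl}Y_{jl}$, where $Y_{jl}=\sum_k(\tilde P_j^k-1)\tilde x_l^k$. Each $Y_{jl}$ depends only on the participation of $j$ and $l$, and has mean zero given either one. Terms with different unordered pairs $\{j,l\}$ are therefore orthogonal. Also, $\mathbb E|Y_{jl}|^2\le CT$.

Together these give $\mathbb E|\langle w',u''\rangle|^2\le C\|w'\|_N^2(1/N+1/T)$.

Finally, $|u_j'''|\le C$. The difference $u_j'''-\bar A_{ji}d$ is an average of $T$ bounded martingale differences, so its second moment is at most $C/T$.

Since $\ln N/T\le\vartheta^2$, these bounds verify both hypotheses of Lemma 2 for a suitable $C_1$. They also give $\mathbb E|X-\gamma_id|\le C\vartheta$. Hence, except with probability $C\rho\vartheta$, every agent's prescribed decision agrees with the ideal rule of switching when $U<K\rho\gamma_i|d|$.

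**Incentives.** A complying agent $j$ is present on at most $\vartheta T+1+\sqrt T\le C\vartheta T$ days beyond her quota in expectation. Therefore
$$\frac1T\sum_k\mathbb E|s_j^k-s_j^\star|\le C\vartheta.\tag{9}$$
By (1), replacing $z_i^k$ with $z_i^\star$ changes $i$'s average surplus by $O(\vartheta)$. By concavity,
$$P_i^kf_i(s_i^k)\le P_i^kf_i(s_i^\star)+\nabla f_i(s_i^\star)\cdot(x_i^k-P_i^ks_i^\star).$$
Let $V_i=p_if_i(s_i^\star)\ge p_{\min}\Delta$. Using (9) to compare $\bar x_i^k$ with $p_is_i^\star$, we find that her expected average surplus over the working days is at most $V_i+L\,\mathbb E|d|+C\vartheta$. Under compliance it is at least $V_i-C\vartheta$, and $\mathbb E|d|\le C/N$.

Each day in a block has normalized weight $(1-\beta)(1+O(\vartheta))$. The whole block, including the relay, has weight $W=\rho(1+O(\vartheta))\le1/2$.

Assign the normalized continuation value $V_i$ to a new block and zero to a switch. By (1), the latter is accurate to $O(N^{-1/2})$ for both compliance and best responses, and a switch has probability $O(\rho)$. The value of a block and its continuation is therefore at most
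$$\rho\big(V_i+L\,\mathbb E|d|\big)+(1-W)V_i\big(1-K\rho\gamma_i\mathbb E|d|\big)+C\rho\vartheta\ \le\ V_i+C\rho\vartheta,$$
because $K\gamma_iV_i/2\ge L$. Under compliance it is at least $V_i-C\rho\vartheta$. Summing the errors over blocks multiplies them by at most $1/W\le C/\rho$. Thus the policies form a $C\vartheta$-Nash equilibrium.

**Outcome.** Under compliance, the probability that anyone switches after a given block is at most $C\rho\vartheta$. Relay days and days after the first switch thus have discounted share $O(\vartheta)$. With (9), the discounted distance from $s^\star$ is at most $C\vartheta$. Choose $\vartheta$ with $C\vartheta\le\min\{\epsilon,\eta\}$, and set $c=\vartheta^3$. ∎

### F. Proof of Theorem 3

Let $\pi$ sustain $s^\star$. Draw agents $\mathbf i\in\mathcal N_1$ and $\mathbf j\in\mathcal N_2$ independently and uniformly. In *play 1*, everyone follows $\pi$. In *play 2*, agent $\mathbf i$ instead follows $\pi_{\mathbf j}$, using her own observations and private randomization. Given $(\mathbf i,\mathbf j)$, the law of play 2 is invariant under exchanging these two agents.

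We couple the plays on days $0,\dots,\tau-1$, where $\tau=\lceil c_1\ln N\rceil$. The constant $c_1>0$ is small enough that, for large $N$,
$$(1-p)^\tau/\tau\ge N^{-1/4},\qquad2^\tau\le2N^{1/(24n)}.$$
Bounded values of $N$ are covered by enlarging $C$.

**Agents who disappear.** Give each agent an independent uniform label in $\{0,\dots,\tau-1\}$. Let $Z_k$ be the set of agents other than $\mathbf i,\mathbf j$ who have label $k$ and are absent on all of days $k+1,\dots,\tau-1$.

The two plays share all labels and randomization devices. They also share all participation variables except $P_l^k$ for $l\in Z_k$. Membership in $Z_k$ does not involve $P_l^k$. Given the shared variables, the remaining participation variables are therefore independent $\mathrm{Ber}(p)$ in each play.

Call an agent *tracked on day $k$* if she is outside $\{\mathbf i\}\cup Z_0\cup\dots\cup Z_{k-1}$. Agent $\mathbf j$ is always tracked. Every untracked agent other than $\mathbf i$ is absent on day $k$ in both plays. Let $q_k$ be the probability that some tracked agent has different histories in the two plays at the start of day $k$. Then $q_0=0$.

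**Most actions have many near copies.** Partition the action set into at most $CN^{1/4}$ cells of diameter at most $\delta=N^{-1/(4n)}$, and let $m=\lceil N^{1/(6n)}\rceil$. An agent is *exposed on day $k$* if fewer than $m$ members of $Z_k$ choose an action in her cell that day.

In play 1, the actions on day $k$ are independent of $(\mathbf i,\mathbf j)$, the labels and later participation. At most $CN^{3/4}$ agents lie in cells containing fewer than $\sqrt N$ agents. In any other cell, the number of members of $Z_k$ is binomial with mean at least $(\sqrt N-2)N^{-1/4}\ge2m$. By Chebyshev's inequality, each of $\mathbf i$ and $\mathbf j$ is exposed in play 1 with probability at most $CN^{-1/4}$.

When the tracked histories agree, $\mathbf j$ is exposed in play 2 exactly when she is exposed in play 1. By exchangeability,
$$\mathbb P(\mathbf i\text{ exposed in play 2})=\mathbb P(\mathbf j\text{ exposed in play 2})\le q_k+CN^{-1/4}.\tag{10}$$

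**Coupling one day.** Condition on both pasts, the shared variables and the actions chosen on day $k$. Suppose the tracked histories agree and $\mathbf i$ is exposed in neither play.

Consider the joint law of $y_l^k$ over the agents $l$ tracked on day $k+1$. If $\mathbf i$ were absent, this law would be the same in both plays. We claim that, in either play, her presence changes it by at most $C(m\delta+m^{-1/2})$ in total variation.

To see this, select $m$ members of $Z_k$ in her cell and replace their actions with hers. By (2), this moves the law by at most $m\delta/(2\sigma)$, whether she is present or absent. None of these $m+1$ agents is among the observers under consideration, and links are identically distributed. After the replacement, the law therefore depends on their participation only through the number present. This number is $\mathrm{Bin}(m,p)+1$ with her and $\mathrm{Bin}(m,p)$ without her. These two laws are within $C/\sqrt m$ in total variation, which proves the claim.

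Couple the two observation vectors maximally. Then draw the remaining day-$k$ variables of each play from their conditional law, which preserves the law of each play. In all other cases, continue the plays independently. Using (10),
$$q_{k+1}\le2q_k+CN^{-1/(12n)}.$$
It follows that $q_k\le CN^{-1/(24n)}$ for all $k<\tau$.

**The gain from imitation.** Let $\eta_k=\frac1N\sum_l\mathbb E|s_l^k-s_l^\star|$ in play 1, so that $(1-\beta)\sum_k\beta^k\eta_k\le\eta$. For $k<\tau$, exchangeability and the coupling give, in play 2,
$$\mathbb E|s_{\mathbf i}^k-s_{\mathbf j}^\star|=\mathbb E|s_{\mathbf j}^k-s_{\mathbf j}^\star|\le\eta_k/c_0+Cq_k.$$
Every present agent other than $\mathbf i$ is tracked. Hence (1) gives, again in play 2,
$$\mathbb E|z_{\mathbf i}^k-z_{\mathbf i}^\star|\le\eta_k+C(q_k+N^{-1/2}).$$
Days from $\tau$ onward have total weight $\beta^\tau\le e^{-c_1(1-\beta)\ln N}$. The expected cost of the deviation is therefore at most
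$$p\,\mathbb EJ_{\mathbf i}(s_{\mathbf j}^\star,z_{\mathbf i}^\star)+C\big(\eta+e^{-c_1(1-\beta)\ln N}+N^{-1/(24n)}\big).$$
For every realization of $(\mathbf i,\mathbf j)$, the deviation gains at most $\epsilon$. Comparing with (8) and using the definition of $\Gamma$ proves the theorem with $c=\min\{c_1,1/(24n)\}$. ∎
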